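\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\besov}{\mathcal{B}^s_{r,q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On high-frequency detection of point sources]{On high-frequency detection of point sources in Besov backgrounds over compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine which populations of point sources can be detected in a Poisson random measure over a compact Riemannian manifold, when the diffuse part of the intensity is only known to be bounded and to lie in a given ball of the Besov space $\besov$, with $2\le r\le\infty$, $s>0$ and $s\ge d/r$. The sources are seen through a smooth beam, their positions are unknown, and their local number per beam is at most a small constant. For an arbitrary list of fluxes, and with many or few observations per beam, an explicit function of the $\ell^n$-norms of the list decides minimax detectability, up to a constant factor in the fluxes. A single test, whose main ingredients are needlet-filtered $U$-statistics of all orders, detects every population above this threshold. For $r=\infty$ and sufficiently many equal fluxes, the threshold undergoes infinitely many phase transitions, along which the optimal order of the $U$-statistic grows without bound.
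\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations and overview of the literature}
Needlet coefficients of Poisson random measures, and quadratic statistics built on them, were studied in \cite{DMP14,BDMP16}. Bourguin and Durastanti \cite{BD16} considered $U$-statistics of arbitrary order $n$, with kernels of the form $\sum_k\psi_k^{\otimes n}$, for a control measure with a Besov density over a compact manifold. One of their two reasons for allowing arbitrary orders is the detection of point sources, for which they suggest that first and second order methods may not suffice. Their results concern normal approximation, and leave open the statistical questions behind this suggestion. Which populations of sources can be told apart from a diffuse component of which only the regularity is known? Are high orders needed to do so, and are $U$-statistics enough?

When the background is known, the detection of many faint signals is well understood. The Gaussian detection boundary is due to Ingster \cite{Ing97} and is attained by higher criticism \cite{DJ04}. Non-asymptotic rates are given in \cite{Bar02,CCT17}, and independent Poisson counts are treated in \cite{ACW15}. Null hypotheses consisting of a ball of signals are the subject of tolerant testing \cite{Ing01,CJKL22,KMWB25}, where the alternative is the complement of a larger ball for the same norm.

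The goal of this paper is to answer the three questions above. We give a necessary and sufficient condition for detectability, up to a constant factor, for each individual list of fluxes. To our knowledge, no such criterion was available for a Besov background, even for equal fluxes.

\subsection{Framework and main results}
Let $\M$ be a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary. We write $d_\M$ for its distance, $dx$ for its volume normalized to one, and $\Lm\ge0$ for its Laplace operator. Fix a scale parameter $B>1$ and a smooth, compactly supported function $\varphi\colon[0,\infty)\to\reals$ equal to one near zero. Let $S_i=\varphi(B^{-2i}\Lm)$, so that the $S_{i+1}-S_i$ are needlet projection operators. We use the Besov norm
\[
\|f\|_{\besov}=\|f\|_{L^r}+\big\|\big(B^{is}\|f-S_if\|_{L^r}\big)_{i\ge0}\big\|_{\ell^q}.
\]
Throughout the paper, $2\le r\le\infty$, $1\le q\le\infty$, $s>0$, $s\ge d/r$ and $L>1$. The class of backgrounds is
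\[
\F=\{f\colon 0\le f\le L,\ \|f\|_{\besov}\le L\}.
\]
The integral of $f$ is not prescribed, so that the total diffuse flux is unknown as well.

The instrument has resolution level $j$. Put $h=B^{-j}$ and $K=B^{jd}$, and for $0<t\le1$ let
\[
w_t(x,y)=t^{-d}\big(1+d_\M(x,y)/t\big)^{-d-1}.
\]
A source located at $\xi$ is seen through a beam $\phi_\xi(x)\ge0$, smooth in $(x,\xi)$. We assume that, for a constant $C_0$ and an integer $m_0>s/2$,
\begin{equation}\label{beam}
\int_\M\phi_\xi(x)\,dx=\int_\M\phi_\xi(x)\,d\xi=1,\qquad
\phi_\xi+\big|(h^2\Lm)^{m_0}\phi_\xi\big|\le C_0\,w_h(\cdot,\xi).
\end{equation}
The Gaussian beam, that is, the heat kernel at time $h^2$, is an example. For a known exposure $R\ge1$, we observe a Poisson random measure $N$ with control measure
\[
\mu(dx)=\Big(Rf(x)+\sum_i a_i\phi_{\xi_i}(x)\Big)dx,\qquad f\in\F .
\]
The flux $a_i>0$ is the expected number of observations coming from the $i$-th source.

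Fix a small $\eta>0$ and a large $A=B^{j_0}$, with $j_0\in\mathbb N$. We call the positions $(\xi_i)$ \emph{uncrowded} if every ball of radius $Ah$ contains at most $\eta A^d$ of them. Some restriction is unavoidable, since by \eqref{beam} a continuum of sources produces a constant intensity. For large $j$, the condition holds with high probability for $K^{1-\beta}$ independent uniform positions, provided that $\beta>0$ and $\eta A^d\ge1/\beta$.

Given a list $a=(a_1\ge\dots\ge a_P)$, we test
\begin{itemize}
\item[$H_0$:] $f\in\F$ and there are no sources;
\item[$H_1(a)$:] $f\in\F$, the positions are uncrowded, there are at least $P$ sources, and for $i\le P$ the $i$-th largest flux is at least $a_i$.
\end{itemize}

The answer involves three scales:
\[
\lambda=RB^{-jd},\qquad \tau=\lambda B^{-js},\qquad T=\tau K^{1/r}\le\lambda .
\]
Here $\lambda$ is the order of the background count per beam, $\tau$ is the typical size of its admissible variations at the scale of the beam, and $T$ is the $\ell^r$-size of these variations. When $r<\infty$, we also put
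\[
\chi=\frac{T^r}{\lambda^{r/2}\sqrt K},\qquad \ell=\log(e+\chi^2),\qquad \delta=\sqrt{\lambda/\ell}.
\]
Define $\rho_1=R$ and, for integers $n\ge2$, $\rho_n=b_n+\nu_n$, where
\[
\nu_n=\sqrt{n\lambda}\,K^{\frac1{2n}}+n,\qquad
b_n=\begin{cases}\tau K^{1/n}&\text{if }n\le r,\\ T^{r/n}\delta^{1-r/n}&\text{if }n>r.\end{cases}
\]
The term $\nu_n$ accounts for the Poisson noise, and $b_n$ for the unknown background. Writing $\|\cdot\|_n$ for the $\ell^n$-norm and $a_I$ for the sublist indexed by $I$, let
\begin{equation}\label{Gamma}
\Gamma(a)=\min_{I\subset\{1,\dots,P\}}\max\bigg\{\frac{\|a_I\|_r}{T},\ \sup_{n\ge1}\frac{\|a_{I^c}\|_n}{\rho_n}\bigg\}.
\end{equation}

Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ may depend on $\M$, $B$, $\varphi$, $s$, $r$, $q$, $L$, $C_0$, $m_0$, $\eta$, $A$ and on the error level $\alpha$. They never depend on $j$, $R$ or $a$. Outside Corollary \ref{cor:phases}, dependence on an order $n$ is shown by a subscript.

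\subsubsection{Main results: arbitrary fluxes}

\begin{theorem}\label{thm:main}
Under the above assumptions, there exist $\eta>0$ and $A_0$ such that, for every $A=B^{j_0}\ge A_0$ and $\alpha\in(0,1)$, there are constants $c,C,j_1>0$ for which the following holds for all $j\ge j_1$ and $R\ge1$.
\begin{enumerate}
\item[(i)] There is a test, not depending on $a$, which rejects with probability at most $\alpha$ throughout $H_0$, and with probability at least $1-\alpha$ throughout $H_1(a)$ whenever $\Gamma(a)\ge C$.
\item[(ii)] If $P\le cK$ and $\Gamma(a)\le c$, then for every test, even one depending on $a$, the worst-case error probabilities under $H_0$ and $H_1(a)$ add up to at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Since $\Gamma$ is homogeneous of degree one, the theorem gives the detection threshold of each list with $P\le cK$ up to a constant factor. The test is described in Subsection \ref{sub:upper}. It rests on $U$-statistics $U_n$ with kernels $\sum_k\psi_k^{\otimes n}$, where $\psi_k$ is the indicator of a pixel from which the needlet levels below $j-j_0$ have been removed.

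When $r=\infty$ and $P\le K$, we have $\|a_I\|_n\le\rho_n\|a_I\|_\infty/\tau$, so that the criterion simplifies to
\begin{equation}\label{holder}
\Gamma(a)\asymp\max\bigg\{\frac{\|a\|_1}{R},\ \sup_{n\ge2}\frac{\|a\|_n}{\tau K^{1/n}+\sqrt{n\lambda}\,K^{1/(2n)}+n}\bigg\}.
\end{equation}

\subsubsection{Main results: the role of the order}
By \eqref{holder}, for $r=\infty$ the critical flux of $P\le cK$ equal sources is $x^*=\min_{n\ge1}\rho_nP^{-1/n}$.

\begin{corollary}\label{cor:phases}
Let $r=\infty$, $P\asymp K^{1-\beta}$ and $RB^{-j(2s+d)}=K^{-2\gamma}$, where $0<\beta<1/2$ and $\gamma<s/d$ are fixed. Put $\gamma_2=\infty$ and $\gamma_n=\frac1{2n}+\frac{\beta}{n(n-1)}$ for $n\ge3$. As $j\to\infty$, with constants depending on $\beta$ and $\gamma$,
\begin{enumerate}
\item[(i)] if $\gamma_{n+1}\le\gamma\le\gamma_n$ for some $n\ge2$, then
$x^*\asymp\rho_nP^{-1/n}\asymp\sqrt\lambda\,K^{\frac\beta n-\min\{\gamma,\frac1{2n}\}}$;
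\item[(ii)] if $\gamma=0$, then $x^*\asymp\sqrt\lambda\,(j/\log j)^{\beta}$, and this is attained at an order $n\asymp j/\log j$;
\item[(iii)] if $\gamma<0$, then $x^*\asymp\tau$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:order}
In the setting of Theorem \ref{thm:main}, fix an integer $2\le n\le r$. There are constants $c_n,C_n>0$ such that the following holds for all large $j$.
\begin{enumerate}
\item[(i)] If $\|a\|_n\ge C_n\rho_n$, then a test based on $U_n$ alone has both error probabilities at most $\alpha$.
\item[(ii)] If $P\le c_nK$ and $\|a\|_n\le c_n\tau K^{1/n}$, then there are prior distributions on $H_0$ and on $H_1(a)$ under which every $U$-statistic of order at most $n$, with any bounded kernel, has the same expectation.
\end{enumerate}
\end{theorem}

\begin{remark}
In Corollary \ref{cor:phases}, let $n\ge3$ and $\gamma_{n+1}\le\gamma<\gamma_n$. Then $U_n$ attains the critical flux. On the other hand, no statistic of lower order separates the hypotheses in expectation below a flux of order $\tau(K/P)^{1/(n-1)}$, which exceeds $x^*$ by a power of $K$. For $\gamma=1/(2n)$ the gap is $K^{\beta/(n(n-1))}$. If $s\ge d/4$, every order $n\ge3$ is therefore necessary, in this sense, for some range of exposures.
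\end{remark}

\subsection{Applications to astrophysics}
Whether an observed emission is diffuse or due to unresolved sources is a recurring question. For the gamma-ray excess at the Galactic centre, evidence for sources was drawn from wavelet peaks \cite{BKW16} and from photon count statistics \cite{LLSSX16}. It was later shown that an imperfect model of the smooth emission can create such evidence \cite{LS20}. Theorem \ref{thm:main} quantifies this difficulty in an idealized model. If the diffuse emission is trusted only up to a Besov ball, then a population with small $\Gamma(a)$ cannot be established by any method, while one with large $\Gamma(a)$ can be established without modelling its luminosity function.

\subsection{Plan of the paper}
Section \ref{sec:prel} collects the facts we need on needlet filters, Besov norms and $U$-statistics. The main results are proved in Section \ref{sec:main} and compared with earlier work in Section \ref{sec:comp}. Five auxiliary lemmas are proved in Section \ref{sec:aux}.

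\section{Preliminaries}\label{sec:prel}

\subsection{Needlet filters on compact manifolds}
For $0<t\le1$, balls of radius $t$ have volume $\asymp t^d$. Summing over annuli, $\int w_t(x,y)dy\asymp1$, and the part of this integral over $d_\M(x,y)>ut$ is at most $C/u$. If each ball of radius $t$ contains at most $m$ of the points $\xi_i$, and if $t'\le t$, then
\begin{equation}\label{geom}
\sum_iw_t(x,\xi_i)\le Cmt^{-d},\qquad \int w_t(x,y)w_{t'}(y,z)\,dy\le Cw_t(x,z).
\end{equation}
For the second bound, the case $d_\M(x,z)\le t$ is immediate. Otherwise, one splits the integral according to which of $x,z$ is farther from $y$. These constants depend only on $\M$.

We use the following localization property \cite{GM09,CKP12}. If $g\in C^\infty([0,\infty))$ has compact support and is constant near zero, then the kernel of $g(t^2\Lm)$ is bounded in modulus by $C_gw_t$ for $0<t\le1$. In particular, these operators are uniformly bounded on every $L^r$.

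A \emph{$t$-partition} is the Voronoi partition of a maximal $t$-separated set. Its parts have volume $\asymp t^d$, and a ball of radius $t$ meets at most $N_0=N_0(\M)$ of them. Let $j\ge j_0$. We fix an $h$-partition into \emph{pixels} $E_k$, and an $Ah$-partition into \emph{cells} $D_k$ with centres $\zeta_k$. We define $A_0$ by $\eta A_0^d=2N_0$, so that configurations with at most two points per cell are uncrowded.

Write $S=S_{j-j_0}$ and
\[
\psi_k=\mathbf 1_{E_k}-S\mathbf 1_{E_k}.
\]
By localization, $\sum_k|\psi_k|\le C$ and $\int|\psi_k|\,dx\le C/K$. With $g=\sum_ia_i\phi_{\xi_i}$, the coefficient $\theta_k=\int\psi_k\,d\mu$ splits as
\[
\theta_k=f_k+u_k-v_k,\qquad f_k=R\int_{E_k}(f-Sf),\quad u_k=\int_{E_k}g,\quad v_k=\int_{E_k}Sg.
\]
We also put $V_k=\sum_l|\int\psi_k\psi_l\,d\mu|$.

\begin{lemma}\label{lem:coef}
Let $f\in\F$, let the positions be uncrowded, and let $n\in[1,\infty]$.
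\begin{enumerate}
\item[(a)] We have $\|(f_k)\|_n\le C\tau K^{1/(n\wedge r)}$.
\item[(b)] There are constants $c_1,C_1$, independent of $\eta$ and $A$, a map $i\mapsto k(i)$ and numbers $\pi_{ki}\ge0$ such that
\[
u_k\ge c_1\sum_{i\colon k(i)=k}a_i,\qquad |v_k|\le\sum_i\pi_{ki}a_i,\qquad \sum_i\pi_{ki}\le C_1\eta,\qquad \sum_k\pi_{ki}\le C_1.
\]
\item[(c)] There are $\tilde a_k\ge0$ with $\|\tilde a\|_n\le C\|a\|_n$, $|\theta_k|\le|f_k|+\tilde a_k$ and $V_k\le C(\lambda+\tilde a_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) H\"older's inequality gives $\|(f_k)\|_r\le CRK^{1/r-1}\|f-Sf\|_{L^r}\le CT$. The claim follows because there are at most $CK$ pixels.

(b) At least half of the mass of $\phi_\xi$ lies within distance $Ch$ of $\xi$, and this ball meets a bounded number of pixels. Hence some pixel $E_{k(i)}$ carries mass at least $c_1$ of $\phi_{\xi_i}$. Take $\pi_{ki}=\int_{E_k}|S\phi_{\xi_i}|$. By \eqref{geom}, $|S\phi_\xi|\le Cw_{Ah}(\cdot,\xi)$ and $\sum_iw_{Ah}(\cdot,\xi_i)\le C\eta K$, with $C$ independent of $\eta$ and $A$. This bounds both sums.

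(c) Take $\tilde a_k=\sum_ia_i\int|\psi_k|\phi_{\xi_i}$. Since $\sum_k|\psi_k|\le C$ and $\sum_i\phi_{\xi_i}\le CK$, the matrix $(\int|\psi_k|\phi_{\xi_i})$ has bounded row and column sums, and Schur's test applies. Finally, $V_k\le C\int|\psi_k|\,d\mu$.
\end{proof}

\subsection{Besov norms of superposed beams}

\begin{lemma}\label{lem:synth}
If the $\xi_i$ are uncrowded, $x_i\in\reals$ and $g=\sum_ix_i\phi_{\xi_i}$, then
\[
\|g/R\|_{\besov}+\|g/R\|_{L^\infty}\le C\|x\|_r/T.
\]
\end{lemma}

\begin{proof}
By \eqref{beam}, \eqref{geom} and Schur's test, the $L^r$-norms of $g$ and $(h^2\Lm)^{m_0}g$ are at most $CK^{1-1/r}\|x\|_r=CRh^s\|x\|_r/T$. Moreover, $S_{i+1}-S_i=\tilde\varphi(B^{-2i}\Lm)(B^{-2i}\Lm)^{m_0}$ with $\tilde\varphi\in C_c^\infty((0,\infty))$. Telescoping gives
\[
\|g-S_ig\|_{L^r}\le C\min\{1,B^{-2m_0(i-j)}\}\,Rh^s\|x\|_r/T.
\]
As $0<s<2m_0$, multiplying by $B^{is}$ and summing gives the Besov bound. Finally, $\|g/R\|_{L^\infty}\le C\|x\|_\infty/\lambda$ and $T\le\lambda$.
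\end{proof}

\subsection{Poisson random measures and $U$-statistics}
Let $N^n_{\ne}$ be the set of $n$-tuples of distinct points of $N$, and define
\[
U_n=\sum_{(x_1,\dots,x_n)\in N^n_{\ne}}\ \sum_k\psi_k(x_1)\cdots\psi_k(x_n).
\]
For an entire function $F(z)=\sum_{n\ge1}F_nz^n$ with real coefficients, put $U_F=\sum_nF_nU_n$. This sum is almost surely finite. Let $Z$ denote a standard complex Gaussian variable, so that $\E Z^m\bar Z^{m'}=m!\,\mathbf 1_{m=m'}$.

\begin{lemma}\label{lem:var}
Let $V\ge\max_kV_k$, and suppose that $F(z)=O(e^{|z|^2/\sigma^2})$ with $\sigma^2>8V$. Then $\E U_F=\sum_kF(\theta_k)$ and
\[
\Var U_F\le\sum_k\sum_{m\ge1}\frac{F^{(m)}(\theta_k)^2V_k^m}{m!}\le\sum_k\E\big|F(\theta_k+\sqrt VZ)\big|^2 .
\]
\end{lemma}

\begin{proof}
Suppose first that $F$ is a polynomial. By the chaos expansion of Poisson $U$-statistics \cite[Lemma 3.5 and Theorem 3.6]{RS13}, $U_F$ has the stated mean, and its $m$-th chaos kernel is $\frac1{m!}\sum_kF^{(m)}(\theta_k)\psi_k^{\otimes m}$. Therefore
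\[
\Var U_F=\sum_{m\ge1}\frac1{m!}\sum_{k,l}F^{(m)}(\theta_k)F^{(m)}(\theta_l)\Big(\int\psi_k\psi_l\,d\mu\Big)^m.
\]
The first inequality follows from $2|xy|\le x^2+y^2$ and $\sum_l|\int\psi_k\psi_l\,d\mu|^m\le V_k^m$. The second follows by expanding $F$ at $\theta_k$.

In general, Cauchy's estimates bound all Taylor polynomials of $F$ by a common multiple of $e^{4|z|^2/\sigma^2}$. By dominated convergence and the polynomial case, the corresponding statistics form a Cauchy sequence in $L^2$. Its limit is $U_F$, and the conclusions pass to the limit.
\end{proof}

\section{Proofs of the main results}\label{sec:main}

We choose $\eta\le1$ so small that $C_1\eta\le c_1/2$, and that Lemma \ref{lem:signal} holds with $\kappa=1$ and, if $r<\infty$, with the constant $\kappa(r)$ of Lemma \ref{lem:temp}.

\subsection{The test and its power}\label{sub:upper}
Put $\nu_*=\min_{n\ge2}\nu_n$ and $\bar\rho_n=\tau K^{1/(n\wedge r)}+\nu_n$. Note that $\bar\rho_n\ge T+\nu_*$, and that $\bar\rho_n=\rho_n$ for $2\le n\le r$. For large constants $t_1,\dots,t_4$, the test rejects $H_0$ if one of the following events occurs:
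\begin{enumerate}
\item[(T1)] $N(\M)>t_1R$;
\item[(T2)] $\max_k|\int\psi_k\,dN|>t_2(T+\nu_*)$;
\item[(T3)] $U_n>(t_3\bar\rho_n)^n$ for some $n\ge2$;
\item[(T4)] $U_F>t_4T^r$, where $F$ is the function of Lemma \ref{lem:temp}.
\end{enumerate}
The event (T4) is used only when $r<\infty$ and $T>\nu_*$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Adding sources or raising fluxes does not decrease $\Gamma$, so we may let $a$ be the true list of fluxes. We show that each event has probability at most $\alpha/4$ under $H_0$, and that $\Gamma(a)\le C$ whenever the power is below $1-\alpha$.

\smallskip\noindent\emph{Step 1: the total count.}
Under $H_0$, $\E N(\M)\le LR$ and Markov's inequality applies. In general, $N(\M)$ is Poisson with mean at least $\|a\|_1$. As $R\ge1$, Chebyshev's inequality gives power $1-\alpha$ unless $\|a\|_1\le CR$.

\smallskip\noindent\emph{Step 2: the maximum.}
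Bennett's inequality for Poisson integrals \cite{RB03} implies that, if $|\psi|\le b$ and $\int\psi^2d\mu\le v$, then
\[
\Prob\Big(\Big|\int\psi\,d(N-\mu)\Big|\ge x\Big)\le2\exp\Big(-\frac x{2b}\log\Big(1+\frac{bx}v\Big)\Big).
\]
Under $H_0$ we may take $b=C$ and $v=C\lambda$, and $|\theta_k|\le CT$. Since $\nu_n\ge n$, Bernoulli's inequality yields
\[
\nu_n\log(1+\nu_n/\lambda)\ge n\log\big(1+\nu_n^2/(n\lambda)\big)\ge\log K.
\]
A union bound over the pixels controls the level of (T2) for large $t_2$.

Under the alternative, let $k=k(i)$ for the brightest source $i$. By Lemma \ref{lem:coef}, $\int\psi_k\,dN$ has mean at least $\frac{c_1}2\|a\|_\infty-CT$ and variance at most $C(\lambda+\|a\|_\infty)$. As $\nu_*\ge\sqrt\lambda+1$, the power is at least $1-\alpha$ unless
\begin{equation}\label{sup}
\|a\|_\infty\le C(T+\nu_*).
\end{equation}

\smallskip\noindent\emph{Step 3: the statistics $U_n$.}
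Apply Lemma \ref{lem:var} to $z^n$. We use $m!\le n^m$ and $\sum_m\binom nm^2\le4^n$, and, as in \cite{BD16}, compare the intermediate chaoses with the first and the last. This gives
\[
\Var U_n\le\sum_k\sum_{m=1}^n\binom nm^2m!\,\theta_k^{2n-2m}V_k^m\le4^n\sum_k\big(\theta_k^{2n-2}\,nV_k+(nV_k)^n\big).
\]
By Lemma \ref{lem:coef},
\begin{gather*}
|\theta_k|\le C(\bar\rho_n+\|a\|_\infty),\qquad nV_k\le C\bar\rho_n(\bar\rho_n+\|a\|_\infty),\qquad \|\theta\|_n\le C(\bar\rho_n+\|a\|_n),\\
\sum_k(nV_k)^n\le C^nn^n(K\lambda^n+\|a\|_n^n)\le C^n\bar\rho_n^{\,n}(\bar\rho_n+\|a\|_n)^n.
\end{gather*}
Consequently,
\begin{equation}\label{varU}
\Var U_n\le C^n\bar\rho_n\,(\bar\rho_n+\|a\|_\infty)^{n-1}(\bar\rho_n+\|a\|_n)^n.
\end{equation}
Under $H_0$ we get $\E U_n^2\le(C\bar\rho_n)^{2n}$. The level of (T3) is thus at most $\sum_{n\ge2}(C/t_3)^{2n}$, which is small for large $t_3$.

Lemma \ref{lem:signal}, with $F(x)=x^n$ and $\Phi(x)=x^n$, gives
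\begin{equation}\label{meanU}
\E U_n\ge\tfrac12(c_1\|a\|_n/2)^n-(C\bar\rho_n)^n.
\end{equation}
Suppose that \eqref{sup} holds and that $\|a\|_n=x\bar\rho_n$, with $x$ larger than a suitable constant. Then $\E U_n\ge\frac14(c_1x\bar\rho_n/2)^n$, which exceeds twice the threshold, and $\Var U_n\le(Cx\bar\rho_n^{\,2})^n$. By Chebyshev's inequality, (T3) fails with probability at most $(C/x)^n$.

Hence, if the power is below $1-\alpha$, then \eqref{sup} holds and
\begin{equation}\label{norms}
\|a\|_1\le C\rho_1,\qquad \|a\|_n\le C\bar\rho_n\quad(n\ge2).
\end{equation}
If $r=\infty$ or $T\le\nu_*$, then $\bar\rho_n\le2\rho_n$, and the choice $I=\emptyset$ in \eqref{Gamma} finishes the proof.

\smallskip\noindent\emph{Step 4: the case $r<\infty$ and $T>\nu_*$.}
Now \eqref{sup} gives $\|a\|_\infty\le CT\le C\lambda$. So $|\theta_k|\le CT$ and $V_k\le V:=C_2\lambda$ for a constant $C_2\ge1$, and the same holds under $H_0$. Let $F$ and $\Phi$ be given by Lemma \ref{lem:temp} for this $V$. Since $\Phi(x)\le x^r$, Lemmas \ref{lem:coef}(a), \ref{lem:var} and \ref{lem:signal} give
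\[
\E U_F\ge\tfrac12\sum_i\Phi(ca_i)-CT^r,\qquad \sum_k|F(\theta_k)|\le2\E U_F+CT^r.
\]
Lemmas \ref{lem:var} and \ref{lem:temp}(b) then yield
\[
\Var U_F\le CT^{2r}+CT^r\sum_k|F(\theta_k)|\le CT^r\big(T^r+|\E U_F|\big).
\]
Under $H_0$, $|\E U_F|\le C\|(f_k)\|_r^r\le CT^r$, so the level of (T4) is small for large $t_4$. Under the alternative, Chebyshev's inequality gives power $1-\alpha$ unless $\sum_i\Phi(ca_i)\le CT^r$.

In that case, as $\Phi(x)/x^2$ is nondecreasing, $\sum_i\Phi(c'a_i)\le T^r$ for a smaller constant $c'$. Lemma \ref{lem:temp}(c) provides a set $I$ with $\|a_I\|_r\le CT$ and $\|a_{I^c}\|_n\le C\rho_n$ for $n>r$. The orders $n\le r$ are covered by \eqref{norms}. Thus $\Gamma(a)\le C$.
\end{proof}

\subsection{The lower bound}\label{sub:lower}
Let $M$ be the largest integer such that $M\le\lambda K^{1/M}$. It is at least one because $\lambda K=R\ge1$. By definition,
\begin{equation}\label{Mfacts}
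(M/\lambda)^M\le K,\qquad \lambda<M+1\le2M,\qquad K\lambda^m\le(M+1)^m\quad(m>M).
\end{equation}
Put
\[
\tilde\nu_m=\sqrt{m\lambda}\,K^{\frac1{2m}}\quad(m\le M),\qquad \tilde\nu_m=M\quad(m>M).
\]
Then $\nu_m\le2\tilde\nu_m$ for $2\le m\le M$. We also have $\nu_{M+1}\le2(M+1)$ and $b_{M+1}\le\max\{\lambda K^{1/(M+1)},\sqrt\lambda\}\le M+1$, so that $\rho_{M+1}\le6M$.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We construct two random intensities. The first satisfies $H_0$ and the second satisfies $H_1(a)$, each with probability at least $1-\alpha/4$. The resulting laws of $N$ will be within $\alpha/2$ in total variation, which proves the claim. We choose a large constant $\Omega\ge2$, then a small $\eps$, and finally $c$.

\smallskip\noindent\emph{Step 1: the sources.}
Let $I$ attain the minimum in \eqref{Gamma}. Place the sources indexed by $I$ at distinct cell centres, and let $g_I$ be their intensity. We include $g_I$ in both models. Under $H_0$ it is part of the background, and by Lemma \ref{lem:synth} it contributes at most $Cc$ to the Besov and uniform norms of $f$. Superposing the same independent process cannot increase total variation, so $g_I$ may be ignored when the two laws are compared.

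Let $\Lambda$ be the measure with an atom of mass $\Omega$ at $a_i$ for each $i\notin I$. Its total mass is at most $\Omega cK$, and $\int t^n\,d\Lambda\le(\Omega c\rho_n)^n$ for $n\ge1$. Since $\|\cdot\|_m\le\|\cdot\|_{M+1}$ for $m>M$,
\begin{equation}\label{high}
\int t^m\,d\Lambda\le(6\Omega cM)^m\qquad(m>M).
\end{equation}
In the second model, independently over $k$, the cell $D_k$ receives a source with flux in $dt$ with probability $|D_k|\Lambda(dt)$, at a uniform point $\xi_k\in D_k$. Each cell then holds at most two sources, so the configuration is uncrowded.

Consider the number of these random sources whose flux is at least the $i$-th largest entry of $a_{I^c}$. It is a sum of independent Bernoulli variables with mean at least $\Omega i$. By Chernoff's bound, it is smaller than $i$ with probability at most $e^{-\Omega i/8}$. For large $\Omega$, the flux condition of $H_1(a)$ therefore holds with probability at least $1-\alpha/8$.

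\smallskip\noindent\emph{Step 2: the backgrounds.}
Apart from $g_I$, the two intensities have the form $R+\sum_kX_k^\iota g_k^\iota$, with $\iota=0,1$. Apply Lemma \ref{lem:mom} to $\Lambda$.

In case (A) of that lemma, let $X_k^1$ be the flux received by $D_k$, or zero if there is none, and let $g_k^1=\phi_{\xi_k}$. Put $X_k^0=\E X_k^1$ and $g_k^0=\E g_k^1$. By \eqref{beam}, $\sum_kX_k^0g_k^0$ is the constant $\int t\,d\Lambda\le\Omega cR$, so both backgrounds belong to $\F$. The means of $X^0_kg^0_k$ and $X^1_kg^1_k$ agree. For $m\ge2$, Jensen's inequality, (A) and \eqref{high} give
\[
(X_k^0)^m\le\E(X_k^1)^m\le(C\eps\tilde\nu_m)^m/K.
\]

In case (B), let $\Pi=\Pi^+-\Pi^-$ be the signed measure provided by the lemma, and take $g_k^0=g_k^1=\phi_{\xi_k}$. Independently of $\xi_k$, let $X_k^0$ and $X_k^1$ have laws $|D_k|\Pi^+$ and $|D_k|(\Lambda+\Pi^-)$, each completed to a probability measure by an atom at zero. Amplitudes drawn from $\Lambda$ are the sources of Step 1, and amplitudes drawn from $\Pi^\pm$ are counted as background.

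For $r<\infty$, the sum of the $r$-th absolute powers of the background amplitudes has expectation at most $(\eps T)^r$. For $r=\infty$, these amplitudes are bounded by $\eps T$. By Markov's inequality and Lemma \ref{lem:synth}, each background lies in $\F$ with probability at least $1-\alpha/8$.

For each $m\le M$, either $X_k^0$ and $X_k^1$ have the same $m$-th moment, or both have $m$-th absolute moment at most $(C\eps\tilde\nu_m)^m/K$. For $m>M$ the latter holds by \eqref{high} and \eqref{Mfacts}, because $\Pi$ is supported in $[-\eps\lambda,\eps\lambda]$.

In both cases $X_k^\iota\ge-\eps\lambda$ and $\Prob(X_k^1=0)\ge1/2$. Lemma \ref{lem:comp} concludes the proof.
\end{proof}

\subsection{The role of the order}

\begin{proof}[Proof of Corollary \ref{cor:phases}]
We have $\tau=\sqrt\lambda K^{-\gamma}$, and $\lambda=K^{2s/d-2\gamma}$ is a positive power of $K$. The term $R/P\asymp\lambda K^\beta$ exceeds all the claimed values. Uniformly in $m\ge2$,
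\[
\rho_mP^{-1/m}\ge c\sqrt\lambda\,K^{\beta/m}\big(K^{-\gamma}+\sqrt m\,K^{-1/(2m)}\big),
\]
and the two sides are of the same order when $m\le\lambda$.

(i) Let $e_m=\max\{\beta/m-\gamma,(\beta-\frac12)/m\}$. For $m<n$, we have $e_m\ge\beta/(n-1)-\gamma\ge e_n$ because $\gamma\le\gamma_n$. For $m>n$, we have $e_m\ge(\beta-\frac12)/(n+1)\ge e_n$ because $\gamma\ge\gamma_{n+1}$.

(ii) Let $n$ be the least integer with $n^n\ge K$, so that $K^{1/n}\asymp n\asymp j/\log j$. The term of order $n$ is $\asymp\sqrt\lambda\,n^\beta$. No other term is of smaller order, since $K^{\beta/m}$ decreases and $\sqrt m\,K^{(\beta-1/2)/m}$ increases with $m$.

(iii) Every term is at least $c\tau$, and $m=\lceil\log K\rceil$ gives at most $C\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
(i) Use the $n$-th threshold in (T3). If the true fluxes have $\ell^n$-norm $x\rho_n$ with $x$ large, then \eqref{varU} and \eqref{meanU} bound the second error probability by $C^n/x$.

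(ii) Let $K'\asymp K$ be the number of cells, $J=\lfloor K'/(2n)\rfloor$ and $\Delta=\eps\tau$, with $\eps$ a small constant. The map $x\mapsto(\sum_{l=1}^nx_l^m)_{1\le m\le n}$ is a local diffeomorphism of $\reals^n$ at $x^\circ=(1,\dots,n)/n$, by the Vandermonde formula. H\"older's inequality gives $\|a\|_m^m\le c_nK\tau^m$ for $m\le n$. If $c_n$ is small, there is therefore $x\in[0,2]^n$ with
\[
J\sum_l(\Delta x_l)^m=J\sum_l(\Delta x_l^\circ)^m+\|a\|_m^m,\qquad 1\le m\le n.
\]
Let $X^0\in\reals^{K'}$ consist of $J$ copies of each $\Delta x_l$. Let $X^1\in\reals^{K'}$ consist of $J$ copies of each $\Delta x_l^\circ$, together with the entries of $a$. Both vectors are completed by zeros, and they have the same first $n$ power sums.

For a uniform random permutation $\varsigma$, consider the intensities $R+\sum_kX^\iota_{\varsigma(k)}\phi_{\zeta_k}$. By Lemma \ref{lem:synth}, they always satisfy $H_0$ and $H_1(a)$, respectively. After averaging over $\varsigma$, the expectation of a $U$-statistic of order at most $n$ is a symmetric polynomial of degree at most $n$ in $X^\iota$. It is thus a function of the first $n$ power sums.
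\end{proof}

\section{Some interpretations and comparisons with other results}\label{sec:comp}

Formula \eqref{Gamma} displays two ways in which sources can hide. Those indexed by $I$ form, on their own, an admissible fluctuation of the background. The others need not do so, but each of their power sums is either imitated by a background or lost in the noise.

The ratio $\tau^2/\lambda=RB^{-j(2s+d)}$ is the effective sample variance of \cite{BD16}, where the analysis splits according to whether it vanishes, stays of order one or diverges. Corollary \ref{cor:phases} shows that, for detection, the first of these regimes contains infinitely many phases. They accumulate at the second, where the optimal order grows with the resolution. This is why the estimates of Section \ref{sec:main} have to be uniform in $n$.

When the terms $b_n$ are negligible, one finds the orders of magnitude familiar from two-sided detection with a known background. Let $r=\infty$ and $P\asymp K^{1-\beta}$ with $1/2<\beta<1$. If $\lambda\ge\log K$, then \eqref{holder} gives $x^*\asymp\tau+\sqrt{\lambda\log K}$, in line with \cite{Ing97,DJ04}. If $\lambda=1$, it gives $x^*\asymp(\log K/\log\log K)^\beta$, in line with the low-count exponent of \cite{ACW15}. For $\beta<1/2$, the phase $\gamma\ge1/4$ of Corollary \ref{cor:phases} is the usual chi-squared rate. The remaining phases are caused by the unknown background. They also differ from the regimes of \cite{Ing01,CJKL22,KMWB25}, where one norm defines both hypotheses. Here the norm that separates the hypotheses best changes with the exposure and with the fluxes.

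Several of our tools have a history. Wavelet $U$-statistics of high order appear in \cite{KPT96}. Lower bounds by moment matching, with priors obtained from polynomial inequalities by duality, go back to \cite{LNS99} and were developed in \cite{CL11,WY16,CJKL22}. Unbiased estimators of trigonometric functions of the means were used to assess sparsity in \cite{Jin08,CV19}, and the function $G$ in Lemma \ref{lem:temp} is a variant of that idea.

The results have some limits. The constants are not sharp, unlike those of \cite{Ing97,DJ04}. Neither $r<2$ nor crowded configurations are treated. Finally, the test uses $R$, $j$ and the parameters of the Besov ball. Some information on the ball is indispensable, since every population of sources belongs to a large enough one.

\section{Auxiliary results}\label{sec:aux}

The first lemma shows that the negative parts of the $\psi_k$ cannot cancel the signal, even for odd orders and very unequal fluxes.

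\begin{lemma}\label{lem:signal}
Let $\kappa\ge1$, and let $\eta$ be small enough in terms of $\kappa$, $c_1$ and $C_1$. Let $\Phi\colon[0,\infty)\to[0,\infty)$ vanish at zero, with $\Phi(x)/x^2$ nondecreasing. Let $F\colon\reals\to\reals$ satisfy
\begin{equation}\label{sandwich}
F(x)\ge\Phi(x/\kappa)\quad(x\ge0),\qquad |F(x)|\le\Phi(\kappa|x|)\quad(x\in\reals).
\end{equation}
For uncrowded sources, put $\Sigma_1=\sum_i\Phi(c_1a_i/(2\kappa))$ and $\Sigma_0=\sum_k\Phi(2\kappa|f_k|)$. Then
\[
\sum_kF(\theta_k)\ge\tfrac12\Sigma_1-2\Sigma_0,\qquad \sum_k|F(\theta_k)|\le2\sum_kF(\theta_k)+4\Sigma_0.
\]
\end{lemma}

\begin{proof}
The function $\tilde\Phi(x)=\int_0^x\Phi(u)\,du/u$ is convex, and $\tilde\Phi(x)\le\Phi(x)\le\tilde\Phi(2x)$. With $\eta_1=C_1\eta$, Lemma \ref{lem:coef}(b) and Jensen's inequality give, for small $\eta$,
\[
\sum_k\Phi(2\kappa|v_k|)\le\sum_{k,i}\frac{\pi_{ki}}{\eta_1}\,\Phi(4\kappa\eta_1a_i)\le\frac{C_1}{\eta_1}\Big(\frac{8\kappa^2\eta_1}{c_1}\Big)^2\Sigma_1\le\tfrac14\Sigma_1 .
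\]
Hence $e_k=f_k-v_k$ satisfies $\sum_k\Phi(\kappa|e_k|)\le\Sigma_0+\frac14\Sigma_1$.

Recall that $\theta_k=u_k+e_k$ with $u_k\ge0$. If $F(\theta_k)<0$, then $\theta_k<0$ and $|\theta_k|\le|e_k|$. So $F(\theta_k)^-\le\Phi(\kappa|e_k|)$. Distinguishing whether or not $u_k\ge2|e_k|$, we also get
\[
F(\theta_k)^+\ge\Phi(u_k/(2\kappa))-\Phi(\kappa|e_k|).
\]
As $\Phi$ is superadditive, $\sum_k\Phi(u_k/(2\kappa))\ge\Sigma_1$. Thus $\sum_kF(\theta_k)^+\ge\frac34\Sigma_1-\Sigma_0$ and $\sum_kF(\theta_k)^-\le\frac14\Sigma_1+\Sigma_0$. Both claims follow, the second from $|F|=F+2F^-$.
\end{proof}

For finite $r$, the background may contain a few high peaks, which dominate every power $n>r$. The next function grows only like the $r$-th power, yet remains sensitive to all higher orders near zero.

\begin{lemma}\label{lem:temp}
Let $r<\infty$, $p=\lfloor r\rfloor+1$ and $V=C_2\lambda$ with $C_2\ge1$. Put $\sigma=10p\sqrt V$, $\delta_1=\sigma/\sqrt\ell$ and
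\[
\Phi(x)=\min\{x^p\delta_1^{r-p},x^r\}\,\min\{\chi e^{x^2/\sigma^2},1\}.
\]
There is an entire function $F(z)=O(e^{|z|^2/\sigma^2})$, real on $\reals$, such that the following holds, with $C$ depending only on $r$ and $C_2$.
\begin{enumerate}
\item[(a)] Condition \eqref{sandwich} holds with $\kappa=\kappa(r)$.
\item[(b)] For $\theta\in\reals$, $\E|F(\theta+\sqrt VZ)|^2\le C\big(T^{2r}/K+|\theta|^r|F(\theta)|\big)$.
\item[(c)] If $\sum_i\Phi(a_i)\le T^r$, there is a set $I$ with $\|a_I\|_r\le T$ and $\|a_{I^c}\|_n\le C\rho_n$ for all integers $n>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(z)=(\sin^2z/z)^p$, and define $F(z)=\delta_1^r\,G(z/\delta_1)\,W(z/\sigma)$, where
\[
G(z)=\int_0^1H(uz)\,\frac{du}{u^{r+1}},\qquad
W(z)=\frac1{\sqrt{2\pi}}\int_\reals\min\{\chi e^{u^2/8},1\}\,e^{-(u-z)^2/2}\,du .
\]

Write $z=x+iy$. We have $|H(z)|\le\min\{1,|z|^p\}e^{2p|y|}$, and $G$ is entire because $p>r$. Also $G(-z)=(-1)^pG(z)$, and $G(z)=z^r\int_0^zH(u)u^{-r-1}du$ for $x>0$. It follows that
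\begin{equation}\label{G}
G(x)\asymp\min\{x^p,x^r\}\quad(x>0),\qquad |G(x+iy)|\le C\big(|x|^r+e^{3p|y|}\big),
\end{equation}
with constants depending only on $r$. For $|x|\le1$, the second bound comes from $|G(z)|\le C|z|^pe^{2p|y|}$. For $x\ge1$, integrating from $0$ to $x$ and then vertically gives $|G(z)|\le|z|^r(C+|y|x^{-r-1}e^{2p|y|})$, which suffices.

The function $W$ satisfies, for real $x$ and $y$,
\begin{equation}\label{W}
\begin{gathered}
\tfrac12\min\{\chi e^{x^2/8},1\}\le W(x)\le\min\{2\chi e^{x^2/6},1\},\\
|W(x+iy)|\le e^{y^2/2}W(x),\qquad W(x+y)^2\le e^{y^2}W(x).
\end{gathered}
\end{equation}
The lower bound holds because the minimum in the integrand increases with $|u|$, and the upper bound is a Gaussian integral. The third bound follows by taking the modulus of the Gaussian factor. The last one is the Cauchy--Schwarz inequality applied to the likelihood ratio of two Gaussian shifts, using that the minimum is at most one. The growth bound on $F$ and assertion (a) follow from \eqref{G} and \eqref{W}.

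(b) Write $\theta+\sqrt VZ=\sigma(x+\epsilon X+i\epsilon Y)$, where $x=\theta/\sigma$, $\epsilon\le1/(10p)$, and $X,Y$ are independent standard normal variables. By \eqref{G} and \eqref{W},
\[
|F(\theta+\sqrt VZ)|^2\le C\sigma^{2r}\big(|x+\epsilon X|^{2r}+e^{6p\epsilon\sqrt\ell\,|Y|}\big)\,e^{\epsilon^2Y^2}\,W(x+\epsilon X)^2.
\]
Now $6p\epsilon\sqrt\ell\,|Y|\le\ell+9p^2\epsilon^2Y^2$ and $e^\ell=e+\chi^2$. Integrating in $Y$, and using $W\le1$ for the term $\chi^2$, we obtain
\[
\E|F(\theta+\sqrt VZ)|^2\le C\sigma^{2r}\Big(\chi^2+\E\big[(1+|x+\epsilon X|^{2r})\,W(x+\epsilon X)^2\big]\Big).
\]
If $|x|\le1$, the upper bound on $W$ shows that the last expectation is at most $C\chi^2$. If $|x|>1$, the last inequality of \eqref{W} shows that it is at most $C|x|^{2r}W(x)$. In this case $|\theta|>\sigma\ge\delta_1$, so that $|\theta|^rW(x)\le C|F(\theta)|$. Since $\sigma^{2r}\chi^2\le CT^{2r}/K$, assertion (b) follows.

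(c) Let $I=\{i\colon a_i\ge\delta_1,\ \chi e^{a_i^2/\sigma^2}\ge1\}$. On $I$ we have $\Phi(a_i)=a_i^r$, so $\|a_I\|_r\le T$. Let $n\ge p$, and let $x=a_i$ with $i\notin I$.

If $\chi\ge1$, then $x<\delta_1$ and $x^n\le\delta_1^{n-r}\Phi(x)$. Hence $\|a_{I^c}\|_n^n\le\delta_1^{n-r}T^r\le(Cb_n)^n$.

If $\chi<1$, then $\sigma/2\le\delta_1\le\sigma$. Put $\Theta(x)=\min\{(x/\delta_1)^p,1\}e^{x^2/\sigma^2}$. Considering separately $x<\delta_1$ and $x\ge\delta_1$, we find
\[
\Phi(x)\ge e^{-1}\chi\delta_1^r\,\Theta(x),\qquad x^n\le(\sqrt n\,\sigma)^n\,\Theta(x).
\]
Hence $\|a_{I^c}\|_n^n\le e(\sqrt n\,\sigma)^nT^r/(\chi\delta_1^r)\le C(\sqrt n\,\sigma)^n\sqrt K\le(C\nu_n)^n$.
\end{proof}

The remaining lemmas serve the lower bound. Recall $M$ and $\tilde\nu_m$ from Subsection \ref{sub:lower}.

\begin{lemma}\label{lem:comp}
There is $\eps>0$ with the following property. For $\iota=0,1$, let $(X_k^\iota,g_k^\iota)$ be random pairs, independent over the cells. Suppose that $X_k^\iota\ge-\eps\lambda$ is bounded, that $g_k^\iota$ is an average of beams $\phi_\xi$ with $\xi\in D_k$, and that $\Prob(X_k^1=0)\ge1/2$. Suppose also that
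\begin{equation}\label{small}
\E|X_k^\iota|^m\le(\eps\tilde\nu_m)^m/K\qquad(\iota=0,1)
\end{equation}
for all $m\ge1$, except possibly for those $m\le M$ for which $\E(X_k^0g_k^0)^{\otimes m}=\E(X_k^1g_k^1)^{\otimes m}$. Then the Cox processes with intensities $R+\sum_kX_k^\iota g_k^\iota$ are within $\alpha/2$ in total variation.
\end{lemma}

\begin{proof}
Let $\omega_k$ be the probability density proportional to $w_h(\cdot,\zeta_k)$. Then $g_k^\iota\le C\omega_k$ and $\sum_k\omega_k\le CK$. Put $\lambda_0=\eps_0\lambda$, where $\eps_0$ is small and $\eps$ will be much smaller. We write $C_*$ for constants that may depend on $\eps_0$.

Each process is the superposition of a Poisson process with intensity $R-\lambda_0\sum_k\omega_k\ge0$ and of independent Cox processes $N_k$ with intensities $\lambda_0\omega_k+X_k^\iota g_k^\iota\ge0$. It suffices to compare the two laws of $(N_k)_k$.

Fix $k$, and take as reference the Poisson law with intensity $\lambda_0\omega_k$. Norms below refer to this law. For a probability density $g\le C\omega_k$ and $z\in\mathbb C$, let
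\[
Y_{z,g}=e^{-z}\prod_{x\in N_k}\Big(1+\frac{z\,g(x)}{\lambda_0\omega_k(x)}\Big)=\sum_{m\ge0}z^mY_m(g).
\]
The likelihood ratio $Y^\iota$ of $N_k$ is the average of $Y_{z,g}$ over $(z,g)=(X_k^\iota,g_k^\iota)$. As $\int g=1$, the coefficient $Y_m(g)$ is a linear function of $g^{\otimes m}$. So the exceptional orders $m$ cancel in $Y^1-Y^0$.

The exponential formula for Poisson processes gives
\[
\|Y_{z,g}\|_{L^2}^2=\exp\Big(\frac{|z|^2}{\lambda_0}\int\frac{g^2}{\omega_k}\Big)\le e^{C_*|z|^2/\lambda},\qquad \|Y_{z,g}\|_{L^1}\le e^{2|z|}.
\]
Let $\mathcal E=\{N_k(\M)\le M\}$. On $\mathcal E$ and for $|z|=M$, \eqref{Mfacts} gives $|Y_{z,g}|\le e^M(1+C_*M/\lambda)^M\le C_*^MK$. Together with the $L^1$ bound, this yields $\|Y_{z,g}\mathbf 1_{\mathcal E}\|_{L^2}^2\le C_*^MK$.

Apply Cauchy's estimate on the circle $|z|=\sqrt{m\lambda}$ if $m\le M$, and on the circle $|z|=M$ if $m>M$. In both cases,
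\[
\|Y_m(g)\mathbf 1_{\mathcal E}\|_{L^2}\le\sqrt K\,(C_*/\tilde\nu_m)^m .
\]
By \eqref{small} and Minkowski's inequality, for small $\eps$,
\[
\|(Y^1-Y^0)\mathbf 1_{\mathcal E}\|_{L^2}\le\frac2{\sqrt K}\sum_{m\ge1}(C_*\eps)^m\le\frac{C_*\eps}{\sqrt K}.
\]
Under either model, the factorial moment of order $M+1$, together with \eqref{Mfacts} and \eqref{small}, gives
\[
\Prob(\mathcal E^c)\le\frac{\E(\lambda_0+|X_k^\iota|)^{M+1}}{(M+1)!}\le\frac{(2e\eps_0)^{M+1}+(2e\eps)^{M+1}}K .
\]

Since $Y^1\ge1/2$, we have $(\sqrt{Y^1}-\sqrt{Y^0})^2\le2(Y^1-Y^0)^2\mathbf 1_{\mathcal E}+(Y^1+Y^0)\mathbf 1_{\mathcal E^c}$. The squared Hellinger distance between the two laws of $N_k$ is therefore at most $(C_*\eps^2+C\eps_0^2)/K$. This quantity is subadditive over products, and there are at most $CK$ cells. The Hellinger distance dominates total variation, so it remains to choose $\eps_0$ and then $\eps$.
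\end{proof}

\begin{lemma}\label{lem:poly}
Let $r<\infty$, $p=\lfloor r\rfloor+1$, $0<\tau_0\le\delta_0$ and $\Delta=n\delta_0$ with $n\ge1$. Let $Q$ be a polynomial of degree at most $n$ with $|Q(t)|\le\tau_0^r+|t|^r$ on $[-\Delta,\Delta]$. Then, for all real $t$ and with $C$ depending only on $r$,
\[
|Q(t)|\le C\big(\tau_0^r+\tau_0^{r-p+1}|t|^{p-1}+\delta_0^{r-p}|t|^p\big)+2\Delta^r(2|t|/\Delta)^n .
\]
\end{lemma}

\begin{proof}
For $|t|>\Delta$, this is Chebyshev's inequality $|Q(t)|\le(2|t|/\Delta)^n\sup_{[-\Delta,\Delta]}|Q|$. For $\delta_0/2\le|t|\le\Delta$, it follows from the hypothesis.

The function $Q_1(u)=Q(\Delta\sin(u/n))$ is a trigonometric polynomial with frequencies in $[-1,1]$, and $|Q_1(u)|\le2\delta_0^r|u+i|^r$ on $\reals$. The function $Q_1(u)e^{iu}(u+i)^{-r}$ is bounded and analytic in the upper half-plane. By the Phragm\'en--Lindel\"of principle, its modulus there is at most $2\delta_0^r$. The lower half-plane is treated symmetrically, so $|Q_1(u)|\le C\delta_0^r$ for $|u|\le2$. As $|\arcsin w|\le\frac\pi2|w|$ for $|w|\le1$, we deduce that $|Q(z)|\le C\delta_0^r$ for complex $|z|\le\delta_0$.

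Let $Q_0$ be the Taylor polynomial of $Q$ of degree $p-1$ at zero. Cauchy's estimates give $|Q(t)-Q_0(t)|\le C\delta_0^{r-p}|t|^p$ for $|t|\le\delta_0/2$. Hence $|Q_0|\le C\tau_0^r$ on $[-\tau_0/2,\tau_0/2]$, and so $|Q_0(t)|\le C\tau_0^r(1+|t|/\tau_0)^{p-1}$ on $\reals$. This settles the case $|t|\le\delta_0/2$.
\end{proof}

\begin{lemma}\label{lem:mom}
For every $\eps\in(0,1)$ there is $c_\eps>0$ such that the following holds for large $j$. Let $\Lambda$ be a finitely supported measure on $(0,\infty)$, of mass at most $c_\eps K$, with $\int t^n\,d\Lambda\le(c_\eps\rho_n)^n$ for all $n\ge2$. Then at least one of the following assertions is true.
\begin{enumerate}
\item[(A)] For $2\le m\le M$, $\int t^m\,d\Lambda\le(\eps\tilde\nu_m)^m$.
\item[(B)] There is a signed measure $\Pi$ on $[-\eps\lambda,\eps\lambda]$, with $|\Pi|(\reals)\le\eps K$ and $\|t\|_{L^r(|\Pi|)}\le\eps T$, such that for each $1\le m\le M$,
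\[
\int t^m\,d\Pi=\int t^m\,d\Lambda\qquad\text{or}\qquad\int|t|^m\,d(|\Pi|+\Lambda)\le(\eps\tilde\nu_m)^m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain the conclusion with $C\eps$ in place of $\eps$, where $C$ does not depend on $\eps$. Write $c=c_\eps\le\eps$, and recall that $\rho_m\le b_m+2\tilde\nu_m$ for $2\le m\le M$.

\smallskip\noindent\emph{Case 1: $r=\infty$, or $\delta\le\tau$, or $\chi\le1$.}
For $m>r$, the quantity $b_m^m=T^r\delta^{m-r}$ is at most $K\tau^m$ if $\delta\le\tau$, and at most $\lambda^{m/2}\sqrt K$ if $\chi\le1$. Thus
\[
\rho_m\le3\max\{\tau K^{1/m},\tilde\nu_m\}\qquad(2\le m\le M).
\]
The ratio $\tau K^{1/m}/\tilde\nu_m$ decreases on $\{1,\dots,M\}$. If it is below one for all $2\le m\le M$, then (A) holds. Otherwise, let $n\ge2$ be the largest $m\le M$ at which it is at least one, and put $\Delta=\eps\tau$.

A polynomial $Q$ of degree at most $n$ which is bounded by one on $[-\Delta,\Delta]$ satisfies $|Q(t)|\le1+(2|t|/\Delta)^n$. For small $c$ it follows that
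\[
\Big|\int Q\,d\Lambda\Big|\le cK+(6c/\eps)^nK\le\eps K.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\Pi$ on $[-\Delta,\Delta]$, of total variation at most $\eps K$, with the same moments as $\Lambda$ up to order $n$. Clearly $\|t\|_{L^r(|\Pi|)}\le\eps T$. For $n<m\le M$,
\[
\int|t|^m\,d|\Pi|\le K(\eps\tau)^m\le(\eps\tilde\nu_m)^m,\qquad \int t^m\,d\Lambda\le(3c\tilde\nu_m)^m .
\]
This proves (B).

\smallskip\noindent\emph{Case 2: $r<\infty$, $\tau<\delta$ and $\chi>1$.}
From $T\le\lambda$ and $\chi>1$ we get $\lambda\ge K^{1/r}$. From $\tau<\sqrt\lambda$ we get $\chi<\sqrt K$. Let $p=\lfloor r\rfloor+1$ and $n=\lceil\ell\rceil+p$. For large $j$ we then have $n\le\lambda$, and hence $n\le M$. Put $\tau_0=\eps\tau$, $\delta_0=\eps\delta$ and $\Delta=n\delta_0$. Since $\ell\le n\le C\ell$,
\[
\sqrt{n\lambda}\le n\delta\le C\sqrt{n\lambda}\le C\lambda.
\]

We bound $\rho_m$ at the three orders appearing in Lemma \ref{lem:poly}. First, $\chi>1$ means that $\sqrt\lambda<\tau K^{1/(2r)}$. As $2\le p-1\le r$, this gives $\tilde\nu_{p-1}\le Cb_{p-1}$. Secondly, $\tilde\nu_p^p=p^{p/2}b_p^p\,\ell^{(p-r)/2}/\chi\le Cb_p^p$. Thirdly, $\sqrt K\le T^r\delta^{-r}$. Therefore
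\[
\rho_{p-1}^{p-1}\le CK\tau^{p-1},\qquad \rho_p^p\le CT^r\delta^{p-r},\qquad \rho_n^n\le T^r\delta^{-r}(3n\delta)^n.
\]
For every $Q$ as in Lemma \ref{lem:poly}, we obtain
\[
\Big|\int Q\,d\Lambda\Big|\le\big(Cc/\eps+2n^r(6c/\eps)^n\big)T^r\le\eps^{r+1}T^r,
\]
provided that $c$ is small in terms of $\eps$ and $r$.

Apply the Hahn--Banach and Riesz theorems on $[-\Delta,\Delta]$, with the norm $\sup|Q(t)|/(\tau_0^r+|t|^r)$. They give a signed measure $\Pi$ on this interval, with the same moments as $\Lambda$ up to order $n$, such that
\[
\int(\tau_0^r+|t|^r)\,d|\Pi|\le\eps^{r+1}T^r=\eps K\tau_0^r.
\]
So $|\Pi|(\reals)\le\eps K$ and $\|t\|_{L^r(|\Pi|)}\le\eps T$, while $\Delta\le C\eps\lambda$.

Finally, let $n<m\le M$. Then $T^r=\chi\lambda^{r/2}\sqrt K$ with $\chi\le e^{\ell/2}\le e^{m/2}$, and $\Delta\le C\eps\sqrt{m\lambda}$. Hence
\[
\int|t|^m\,d|\Pi|\le(\eps T)^r\Delta^{m-r}\le(C\eps\tilde\nu_m)^m.
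\]
In the same way $b_m\le C\tilde\nu_m$, so that $\int t^m\,d\Lambda\le(Cc\tilde\nu_m)^m$. This proves (B).
\end{proof}

\end{document}
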